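# Optimal Curvature-Free Rates for Communication Efficient Optimization on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Large data sets are often stored on many machines, and the parameter fitted to them often lies on a manifold. Saparbayeva, Zhang and Lin extended iterative local estimation to this setting. Their bound multiplies the error by an unspecified constant in each round, so it does not imply convergence.

We determine the best rate that can be guaranteed without assumptions on the geometry. Suppose the local and global Hessians differ by at most $\delta$, and the global loss is $\mu$-strongly convex or just $\mu$-gradient dominated. On every complete Riemannian manifold, a variant of their algorithm with the same communication converges with factor $(1+\mu/(5\delta))^{-1}$ per round. The data may be split arbitrarily. We prove a matching lower bound, with factor $(1+C\mu/\delta)^{-1}$, for deterministic algorithms with this communication pattern and every value of $\delta/\mu$. For i.i.d. data we remove the constant term from the earlier bound, and the number of machines from its failure probability.

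## 1 Introduction

Directions, subspaces, shapes and covariance matrices are points of curved spaces. Estimating them leads to minimizing an empirical loss over a Riemannian manifold.

When the sample is spread over many machines, the main cost of this minimization is often the number of communication rounds. In Euclidean space one can average local estimators [1], or let one machine repeatedly minimize its own loss after a correction by the global gradient [2, 3]. The second approach converges quickly when the local and global Hessians are close.

Saparbayeva, Zhang and Lin [4] adapted the Iterative Local Estimation Algorithm (ILEA) of [3] to manifolds. Their theorem does not show that a round reduces the error. It also leaves open whether curvature must slow the method down. We answer both questions:

1. A variant of ILEA converges at a rate that depends only on $\delta/\mu$. It needs no bound on the curvature, injectivity radius or dimension, and no assumption on how the data are split (Theorem 2).
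2. This rate is optimal, up to the constant multiplying $\mu/\delta$. In particular, Euclidean acceleration has no curvature-free counterpart (Theorem 3).
3. For i.i.d. data with $n$ observations per machine, one round multiplies the error of a $\sqrt n$-consistent estimator by $O_P(n^{-1/2})$. This also holds for the unmodified surrogate of [4] (Theorem 4).
4. Some modification is needed for the first result. With the exponential map as retraction, the worst-case factor of the surrogate of [4] has order $\sqrt{\delta/\mu}$ when $\delta/\mu$ is small (Proposition 5).

Section 2 reviews earlier work. Section 3 gives the algorithm and Section 4 the convergence theorems. Section 5 treats two examples, and Section 6 concludes. The proofs follow the references.

## 2 Related work

There are $N=mn$ observations, and machine $j$ holds $x_{1j},\dots,x_{nj}$. The local and global losses are
$$\mathcal L_j(\theta)=\frac1n\sum_{i=1}^n\mathcal L(\theta,x_{ij}),\qquad \mathcal L_N=\frac1m\sum_{j=1}^m\mathcal L_j .$$
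We write $\hat\theta$ for a minimizer of $\mathcal L_N$. For i.i.d. data, $\theta^*$ is the minimizer of the expected loss. One machine is active in round $s$, and $\mathcal L_s$ denotes its loss. Operators carry the spectral norm.

Given a retraction $\mathcal R$ and an estimate $\bar\theta$, the algorithm of [4] computes a minimizer $\tilde\theta$ of
$$\tilde{\mathcal L}_s(\theta)=\mathcal L_s(\theta)-\big\langle\nabla\mathcal L_s(\bar\theta)-\nabla\mathcal L_N(\bar\theta),\,\mathcal R_{\bar\theta}^{-1}\theta\big\rangle. \tag{1}$$
Its analysis assumes i.i.d. data, a compact convex parameter set, a positive definite population Hessian, identifiability, Lipschitz Hessians and sixteen moments. It also assumes bounds on the retraction and on the Hessian of (1).

**Theorem 1** ([4, Theorem 2]). *Under these assumptions, if $\bar\theta$ is near $\theta^*$, then with probability at least $1-C_1mn^{-8}$,*
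$$d_{\mathcal R}(\tilde\theta,\hat\theta)\le C_2\Big(1+d_{\mathcal R}(\bar\theta,\hat\theta)+d_{\mathcal R}(\theta^*,\hat\theta)+C_3\|D_s\|\Big)\,d_{\mathcal R}(\bar\theta,\hat\theta).$$
*Here $d_{\mathcal R}$ is a distance comparable to the geodesic distance $d_g$, and $D_s$ is $\nabla^2\mathcal L_s(\theta^*)-\nabla^2\mathcal L_N(\theta^*)$ carried to the tangent space at $\hat\theta$.*

The Euclidean theorem of Jordan, Lee and Yang [3] has no term $1$. Later Euclidean work uses a bound $\delta$ on the difference of the Hessians. Fan, Guo and Wang [5] obtain a factor of order $\delta/\mu$ per round when this ratio is small. When it is large, order $\sqrt{\delta/\mu}\log(1/\varepsilon)$ rounds are necessary [6] and sufficient [7] for accuracy $\varepsilon$. Nonconvex losses are treated in [8].

These results can be applied in a chart, but the Hessians then acquire terms involving Christoffel symbols and gradients. The resulting bounds are local, and they depend on the geometry and on the differences between local gradients. Federated methods on manifolds appear in [9, 10, 11]. To our knowledge their round bounds depend on the smoothness of the losses and do not improve as $\delta\to0$.

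For a single function with condition number $\kappa$, Hamilton and Moitra [12] showed that negative curvature obstructs acceleration when gradients are noisy. For exact gradients, Criscitiello and Boumal [13] proved that $\Omega(\kappa/\log\kappa)$ queries are needed to reduce the distance by a constant factor; see also [14]. Our construction gives $\Omega(\kappa\log(1/\varepsilon))$. It needs high dimension, whereas [13] applies already in the hyperbolic plane. In Euclidean space, a bound of this order is known for nonconvex gradient-dominated functions [15].

## 3 Parallel optimization on manifolds

Throughout, $M$ is a complete connected Riemannian manifold of dimension $d$.

The correction $\nabla\mathcal L_s(\bar\theta)-\nabla\mathcal L_N(\bar\theta)$ is a tangent vector at $\bar\theta$, and the active machine needs it at other points. Formula (1) moves it by the differential of $\mathcal R_{\bar\theta}^{-1}$, which distorts it. We instead parallel transport it along the path that the machine follows.

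**Algorithm 1: transported ILEA.** The inputs are a point $\theta_0$, a step size $\eta>0$ and a tolerance $\lambda\ge0$. For $s=0,\dots,T-1$:

1. Broadcast $\theta_s$. Each machine $j$ sends $\nabla\mathcal L_j(\theta_s)$ to the active machine.
2. The active machine sets $y_0=\theta_s$, $\ell_0=0$ and $V_0=\nabla\mathcal L_s(\theta_s)-\nabla\mathcal L_N(\theta_s)$.
3. For $k=0,1,\dots$, it computes $X_k=\nabla\mathcal L_s(y_k)-V_k$.
   - If $\|X_k\|\le\lambda\ell_k$, it sets $\theta_{s+1}=y_k$ and ends the round.
   - Otherwise it sets $y_{k+1}=\exp_{y_k}(-\eta X_k)$ and $\ell_{k+1}=\ell_k+\eta\|X_k\|$. It obtains $V_{k+1}$ by parallel transport of $V_k$ along this geodesic.

If the inner loop does not stop, set $\theta_{s+1}=\lim_k y_k$. In our results this can happen only when $\lambda=0$.

The communication is the same as in [4]. The active machine may be fixed or may rotate. In $\mathbb R^d$ with $\lambda=0$, the inner loop is gradient descent on the surrogate of [3], so the algorithm reduces to ILEA.

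Transporting a correction from step to step is the device used in Riemannian recursive gradient methods [16, 17], and [17] uses it to obtain curvature-independent stochastic rates. The stopping rule adapts the relative error tests of inexact proximal methods [18, 8], with path length in place of distance.

## 4 Convergence rates of the algorithm

We first regard the local losses as arbitrary continuous functions on $M$. Let $\Omega$ be the connected component of $\{\mathcal L_N\le\mathcal L_N(\theta_0)\}$ that contains $\theta_0$. We use the following conditions, with $\delta,\mu>0$.

1. The losses are $C^2$ near $\Omega$, the infimum $\mathcal L_{\min}=\inf_\Omega\mathcal L_N$ is finite, and $\|\nabla^2\mathcal L_N\|\le\Lambda$ on $\Omega$.
2. Every active machine satisfies $\|\nabla^2\mathcal L_s-\nabla^2\mathcal L_N\|\le\delta$ on $\Omega$.
3. The global loss is gradient dominated: $\|\nabla\mathcal L_N\|^2\ge2\mu(\mathcal L_N-\mathcal L_{\min})$ on $\Omega$.

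Condition 3 holds if $\mathcal L_N$ is geodesically $\mu$-strongly convex. It also allows nonconvex losses and non-isolated minimizers.

**Theorem 2.** *Assume Conditions 1 and 2. Run Algorithm 1 with $\lambda=3\delta$ and $\eta\le1/(4\max\{\Lambda,\delta\})$. Then every inner loop stops, and*
$$\min_{1\le s\le T}\|\nabla\mathcal L_N(\theta_s)\|^2\le\frac{36\,\delta\,(\mathcal L_N(\theta_0)-\mathcal L_{\min})}{T}. \tag{2}$$
*If Condition 3 also holds, then in every round*
$$\mathcal L_N(\theta_{s+1})-\mathcal L_{\min}\le\Big(\frac{5\delta}{\mu+5\delta}\Big)^2\big(\mathcal L_N(\theta_s)-\mathcal L_{\min}\big). \tag{3}$$
*In that case the iterates converge to a minimizer $\hat\theta$ of $\mathcal L_N$ on $\Omega$, and*
$$d_g(\theta_T,\hat\theta)\le\frac54\Big(1+\frac{\mu}{5\delta}\Big)^{-T}\frac{\|\nabla\mathcal L_N(\theta_0)\|}{\mu}. \tag{4}$$

The constant $\Lambda$ affects only the local computation. No bound on $\nabla\mathcal L_s-\nabla\mathcal L_N$ is assumed.

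For the converse, define a *gradient-exchange algorithm* as follows. It knows $M$, $\theta_0$, $\mu$ and $\delta$. It also knows the entire function $\mathcal L_j$ for each $j$ in a set $S$ fixed in advance, with $|S|\le m/2$. In each of $T$ rounds it chooses any point of $M$ and receives the values and gradients of all local losses there. It then outputs a point $\theta_T$. Its choices are deterministic, and its computation is unrestricted.

This class contains Algorithm 1 and the algorithms of [3, 4, 7], provided at most half of the machines are ever active.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For all $\mu,\delta>0$ and $T\ge1$, there are a Hadamard manifold $M$ and a point $\theta_0$ such that, for every $m\ge2$ and every gradient-exchange algorithm, some smooth losses satisfy*
$$\nabla^2\mathcal L_j\succeq\mu\,\mathrm{id},\qquad\|\nabla^2\mathcal L_j-\nabla^2\mathcal L_N\|\le\delta\qquad\text{on }M,\quad j=1,\dots,m,$$
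*and*
$$d_g(\theta_T,\hat\theta)\ge\frac1{81}\Big(1+\frac{C\mu}{\delta}\Big)^{-T}\frac{\|\nabla\mathcal L_N(\theta_0)\|}{\mu}>0. \tag{5}$$
*The manifold is Euclidean if $\delta<660\mu$, and a product of hyperbolic spaces otherwise.*

By (4) and (5), for small $\varepsilon$ the number of rounds needed to guarantee $d_g(\theta_T,\hat\theta)\le\varepsilon\|\nabla\mathcal L_N(\theta_0)\|/\mu$ on all manifolds is
$$\Theta\left(\left\lceil\frac{\log(1/\varepsilon)}{\log(1+\mu/\delta)}\right\rceil\right).$$
For $\delta\ge\mu$ this has order $(\delta/\mu)\log(1/\varepsilon)$, compared with $\sqrt{\delta/\mu}\log(1/\varepsilon)$ in flat space.

We now return to i.i.d. data. Let $\mathcal L(\cdot,x)$ be $C^2$ on the ball $U=B(\theta^*,\rho)$, and let $q\ge2$. In place of Conditions 1–3 we assume:

4. $\mathbb E\nabla\mathcal L(\theta^*,x)=0$, and $I^*=\mathbb E\nabla^2\mathcal L(\theta^*,x)$ has spectrum in $[\mu_-,\mu_+]$, with $\mu_->0$.
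5. For $\theta\in U$, with $P_\theta$ the parallel transport along a chosen minimizing geodesic from $\theta^*$ to $\theta$,
$$\|P_\theta^{-1}\nabla^2\mathcal L(\theta,x)P_\theta-\nabla^2\mathcal L(\theta^*,x)\|\le\mathcal K(x)\,d_g(\theta,\theta^*).$$
6. $\mathbb E\|\nabla\mathcal L(\theta^*,x)\|^q\le G^q$, $\ \mathbb E\|\nabla^2\mathcal L(\theta^*,x)-I^*\|^q\le L^q$ and $\mathbb E\mathcal K^q\le K^q$.

The setting of [4] corresponds to $q=16$. That paper compares Hessians in a different smooth frame. On a small ball, changing the frame only replaces $\mathcal K(x)$ by a multiple of $\mathcal K(x)+\|\nabla^2\mathcal L(\theta^*,x)\|$.

Put $\kappa=\mu_+/\mu_-$ and $r_1=\min\{\rho,\mu_-/(8K)\}$, and fix $0<r_0\le r_1/(8\kappa)$.

**Theorem 4.** *Assume Conditions 4–6 and fix the active machine. With probability at least $1-C_1n^{-q/2}$, the loss $\mathcal L_N$ has a unique minimizer $\hat\theta$ in $B(\theta^*,r_0)$, and the following hold for all $\bar\theta\in B(\theta^*,r_0)$. Write*
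$$\Delta=\|\nabla^2\mathcal L_s(\theta^*)-\nabla^2\mathcal L_N(\theta^*)\|+4K\,d_g(\hat\theta,\theta^*)+16\kappa K\,d_g(\bar\theta,\hat\theta).$$

*(a) One round of Algorithm 1 from $\bar\theta$, with $\lambda=0$ and $\eta\le2/(3\mu_+)$, returns a point $\tilde\theta$ with*
$$d_g(\tilde\theta,\hat\theta)\le\frac{6\kappa}{\mu_-}\,\Delta\;d_g(\bar\theta,\hat\theta).$$

*(b) Suppose that for all such $\bar\theta$ and all $v\in T_{\bar\theta}M$, the function $\langle v,\mathcal R_{\bar\theta}^{-1}(\cdot)\rangle$ is smooth on $U$ with Hessian norm at most $c_{\mathcal R}\|v\|$. Suppose also that $6c_{\mathcal R}r_0\le1$. Then every minimizer $\tilde\theta$ of (1) over $\bar B(\theta^*,r_1/2)$ satisfies*
$$d_g(\tilde\theta,\hat\theta)\le\frac{10}{\mu_-}\Big(\Delta+c_{\mathcal R}\|\nabla\mathcal L_s(\theta^*)-\nabla\mathcal L_N(\theta^*)\|\Big)\,d_g(\bar\theta,\hat\theta).$$

*The constant $C_1$ is $(\log 2d)^{q/2}$ times a function of $q,r_0,\mu_-,G$ and $L$.*

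The hypotheses of (b) hold for every retraction once $\rho$ and $r_0$ are small. The point $\hat\theta$ is the global empirical minimizer whenever the latter lies in $B(\theta^*,r_0)$, which is the role of identifiability in [3, 4].

The bounds are uniform in $\bar\theta$, so they can be iterated. From a $\sqrt n$-consistent start they give $d_g(\theta_T,\hat\theta)=O_P(n^{-(T+1)/2})$ for fixed $T$ and arbitrary $m$. Theorem 1 gives only $O_P(n^{-1/2})$. Part (a) has the form of the Euclidean bound in [3], and its constants do not involve the curvature.

## 5 Examples

### 5.1 Extrinsic Fréchet means on spheres

The first experiment in [4] uses, up to a factor, the loss $\mathcal L(\theta,x)=\frac12\|\theta-x\|^2$ on $S^d$. Let $\bar x_j$ and $\bar x\ne0$ be the local and global Euclidean means.

Then $\nabla^2\mathcal L_j(\theta)=\langle\bar x_j,\theta\rangle\,\mathrm{id}$. So Condition 2 holds whenever $\delta\ge\|\bar x_s-\bar x\|$ for the active machines. If $\varphi$ is the angle between $\theta$ and $\bar x$, then
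$$\|\nabla\mathcal L_N\|^2=\|\bar x\|(1+\cos\varphi)(\mathcal L_N-\mathcal L_{\min}).$$
Hence Condition 3 holds with $\mu=\|\bar x\|\cos^2(\varphi_0/2)$, where $\varphi_0$ is the initial angle.

Theorem 2 therefore applies from every starting point except $-\hat\theta$, including points where the loss is concave. For i.i.d. data, $\mathbb E\|\bar x_s-\bar x\|^2\le1/n$ in every dimension.

### 5.2 A surface on which the earlier surrogate is slow

The surrogate (1) cannot replace Algorithm 1 in Theorem 2.

**Proposition 5.** *Let $M$ be a Hadamard manifold and let $\mathcal R=\exp$. Suppose $\nabla^2\mathcal L_N\succeq\mu\,\mathrm{id}$ and $\|\nabla^2\mathcal L_s-\nabla^2\mathcal L_N\|\le\delta\le\mu/4$ on $M$. Then every minimizer of (1) satisfies*
$$d_g(\tilde\theta,\hat\theta)\le\sqrt{6\delta/\mu}\;d_g(\bar\theta,\hat\theta).$$
*For each $0<\delta\le\mu/4$ there is such a problem, on a surface with curvature in $[-1,0]$, in which*
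$$d_g(\bar\theta,\hat\theta)=\|\nabla\mathcal L_N(\bar\theta)\|/\mu=1$$
*and every minimizer of (1) satisfies $d_g(\tilde\theta,\hat\theta)\ge\frac1{200}\sqrt{\delta/\mu}$.*

On the same problem, one round of Algorithm 1 has error at most $7\delta/\mu$, by (4).

## 6 Conclusion

Iterative local estimation keeps its Euclidean speed on every complete manifold if the gradient correction is transported along the local path. No gradient-exchange algorithm has a better guarantee over all manifolds, apart from constants.

The lower bound concerns deterministic algorithms, and its manifold depends on $T$ and $\delta/\mu$. It does not exclude faster rates on a fixed manifold or with other kinds of messages. The upper bounds need twice differentiable losses, so they do not cover intrinsic means whose data meet the cut locus of the region traversed. These cases are not settled here.

## Proof of Theorem 2

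In all the proofs, $F=\mathcal L_N$ and $f=\mathcal L_s-\mathcal L_N$. The inner loop traces a broken geodesic, whose length up to $y_k$ is $\ell_k$.

**Lemma 1.** *If $\|\nabla^2f\|\le\delta$ along this path up to $y_k$, then $\|X_k-\nabla F(y_k)\|\le\delta\ell_k$.*

*Proof.* Let $V$ be the parallel field along the path $\gamma$ with initial value $V_0=\nabla f(y_0)$. The field $\nabla f-V$ vanishes at $y_0$ and has covariant derivative $\nabla^2f\,\dot\gamma$. At $y_k$ it equals $X_k-\nabla F(y_k)$. ∎

**One local step.** Suppose the path up to $y_k$ lies in $\Omega$ and the loop does not stop at $k$, so that $\|X_k\|>3\delta\ell_k$. Let $\gamma(\tau)$, $0\le\tau\le\eta\|X_k\|$, be the next segment at unit speed. Let $Y$ be the parallel transport of $X_k$ along it. Then $\dot\gamma=-Y/\|Y\|$.

As long as $\gamma([0,\tau])\subset\Omega$, Lemma 1 and Condition 1 give
$$\|\nabla F(\gamma(\tau))-Y\|\le\delta\ell_k+\Lambda\tau\le\tfrac7{12}\|Y\|.$$
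So the angle between $\nabla F$ and $Y$ is acute, with sine at most $7/12<3/5$. Therefore
$$\frac{d}{d\tau}F(\gamma)\le-\tfrac5{12}\|X_k\|\qquad\text{and}\qquad\frac{d}{d\tau}F(\gamma)\le-\tfrac45\|\nabla F(\gamma)\|. \tag{6}$$
The set $\Omega$ is a closed component of a sublevel set, and the derivative in (6) is strictly negative. Hence the segment has no first exit time from $\Omega$. By induction all paths stay in $\Omega$, and (6) holds throughout.

**One round.** Since $\eta\le1/(4\delta)$,
$$\delta(\ell_k+\ell_{k+1})=2\delta\ell_k+\delta\eta\|X_k\|\le\tfrac{11}{12}\|X_k\|.$$
With the first inequality in (6), this gives $F(y_k)-F(y_{k+1})\ge\frac5{11}\delta(\ell_{k+1}^2-\ell_k^2)$. Summing,
$$F(\theta_s)-F(y_k)\ge\tfrac5{11}\delta\ell_k^2.$$
Thus $\ell_k$ is bounded. If $X_0=0$, the loop stops at once. Otherwise $\ell_1>0$, and $\ell_{k+1}\ge(1+3\delta\eta)\ell_k$ while the loop runs. So it stops in this case too.

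Let $\ell$ be the final length. The stopping rule and Lemma 1 give
$$\|\nabla F(\theta_{s+1})\|\le4\delta\ell. \tag{7}$$
Hence $F(\theta_s)-F(\theta_{s+1})\ge\|\nabla F(\theta_{s+1})\|^2/(36\delta)$. Summing over $s$ proves (2).

**Contraction.** We use Łojasiewicz's length argument under an angle condition, as in [19]. Put $h=\sqrt{2(F-\mathcal L_{\min})/\mu}$, so that Condition 3 reads $\|\nabla F\|\ge\mu h$.

On every segment $\nabla F\neq0$, and hence $h>0$. The second inequality in (6) gives
$$\frac{d}{d\tau}h(\gamma)=\frac1{\mu h}\frac{d}{d\tau}F(\gamma)\le-\frac45.$$
So $\ell\le\frac54(h(\theta_s)-h(\theta_{s+1}))$. With (7),
$$\mu h(\theta_{s+1})\le4\delta\ell\le5\delta\big(h(\theta_s)-h(\theta_{s+1})\big),$$
which is (3).

The total length of the paths from $\theta_T$ onward is at most $\frac54h(\theta_T)$. By completeness, the iterates converge to some $\hat\theta\in\Omega$ with $d_g(\theta_T,\hat\theta)\le\frac54h(\theta_T)$. By (3), $h(\hat\theta)=0$. Finally $h(\theta_0)\le\|\nabla F(\theta_0)\|/\mu$, and (4) follows. ∎

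## Proof of Theorem 3

We construct a function $F_0$, known to the algorithm, and a function $\Phi$, chosen against it. We set
$$\mathcal L_j=F_0\quad(j\in S),\qquad\mathcal L_j=F_0+\frac m{m-|S|}\Phi\quad(j\notin S). \tag{8}$$
Then $F=F_0+\Phi$. Since $m/(m-|S|)\in[1,2]$, we have $\|\nabla^2(\mathcal L_j-F)\|\le\|\nabla^2\Phi\|$ for all $j$. A round reveals only the value and gradient of $\Phi$ at one point. We count the output as point number $T+1$.

The proof starts from a quadratic whose minimizer can be learned only a bounded number of digits at a time. We lift it to hyperbolic space, where each digit is worth a bounded distance. We then chain copies of the lifted function at decreasing scales.

The first lemma is the classical resisting oracle for a chain quadratic [20, 21]. For $0<\omega\le1/5$ and orthonormal $u_1,\dots,u_k\in\mathbb R^{2k}$, put
$$A=\sum_{i<k}u_{i+1}u_i^\top,\qquad\Gamma(y)=\|(I-\omega A)y-\omega u_1\|^2.$$
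Then $\Gamma(y)=(y-z)^\top Q(y-z)$, where
$$z=\sum_{i\le k}\omega^iu_i,\qquad Q=(I-\omega A)^\top(I-\omega A).$$
We have $\|z\|\le1$ and $\|Q-I\|\le2\omega+\omega^2\le\frac12$.

**Lemma 2.** *Let $y^1,\dots,y^k$ be chosen deterministically, each from the values and gradients of $\Gamma$ at the earlier points. The vectors $u_i$ can be selected in turn, consistently with all answers, so that $\|y^i-z\|\ge\omega^k$ for all $i\le k$.*

*Proof.* On receiving $y^i$, choose a unit vector $u_i$ orthogonal to $u_1,\dots,u_{i-1}$ and $y^1,\dots,y^i$. This is possible because $2i-1<2k$.

In the end, $y^i$ is orthogonal to $u_i,\dots,u_k$. So the residual $v=(I-\omega A)y^i-\omega u_1$ is determined by $y^i,u_1,\dots,u_i$, and it is orthogonal to $u_{i+1},\dots,u_k$. The same data therefore determine $\Gamma(y^i)=\|v\|^2$ and $\nabla\Gamma(y^i)=2(I-\omega A)^\top v$. Finally, $\langle z-y^i,u_k\rangle=\omega^k$. ∎

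**The case $\delta<660\mu$.** Take $k=T+1$, $M=\mathbb R^{2k}$, $\theta_0=0$ and $\omega=\min\{1/10,\delta/(5\mu)\}$. Let
$$F_0=\mu\|y\|^2,\qquad\Phi=\mu(\Gamma-\|y\|^2).$$
Then $\|\nabla^2\Phi\|\le5\mu\omega\le\min\{\delta,\mu/2\}$, so the losses (8) satisfy the hypotheses. Also $\hat\theta=z$ and $\|\nabla F(0)\|/\mu=2\omega$. Lemma 2 gives $\|\theta_T-z\|\ge\omega^{T+1}$. Since $1/\omega\le6600\mu/\delta$, inequality (5) follows.

**The case $\delta\ge660\mu$.** Multiplying the losses by a constant, we may assume $\mu=1/3$. Put
$$k=\lfloor\delta/(165\mu)\rfloor\ge4,\qquad R=5k,\qquad\omega=1/5.$$
Let $\mathbb H=\{(y,t):y\in\mathbb R^{2k},\ t>0\}$ carry the hyperbolic metric $(\|dy\|^2+dt^2)/t^2$, and let $o=(0,1)$. Define
$$b(y,t)=\log t+2\log\Big(1+\frac{\Gamma(y)}{t^2}\Big).$$
The value and gradient of $b$ at $(y,t)$ are determined by $t$ and by the value and gradient of $\Gamma$ at $y$.

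**Lemma 3.** *On $\mathbb H$ we have $\|\nabla b\|\le3$ and $0\preceq\nabla^2b\preceq5\,\mathrm{id}$.*

*Proof.* Along a unit-speed geodesic write $\dot y=t\xi$ and $\dot t=t\sigma$, so that $\|\xi\|^2+\sigma^2=1$. The geodesic equations are $\dot\xi=\sigma\xi$ and $\dot\sigma=-\|\xi\|^2$. Put
$$w=Q^{1/2}(y-z)/t,\qquad\zeta=Q^{1/2}\xi,\qquad a=\|w\|^2.$$
Then $\dot w=\zeta-\sigma w$ and $\ddot w=(\|\xi\|^2+\sigma^2)w$. Hence
$$\dot a=2(\langle w,\zeta\rangle-\sigma a),\qquad\ddot a=2\|\zeta-\sigma w\|^2+2a(\|\xi\|^2+\sigma^2).$$
Since $b=\log t+2\log(1+a)$,
$$\dot b=\frac{(1-3a)\sigma+4\langle w,\zeta\rangle}{1+a}.$$
We have $\frac12\|\xi\|^2\le\|\zeta\|^2\le\frac32\|\xi\|^2$. By Cauchy–Schwarz,
$$\dot b^2\le\frac{(1-3a)^2+24a}{(1+a)^2}\le9.$$

Next, $\ddot b=-\|\xi\|^2+2\ddot a/(1+a)-2\dot a^2/(1+a)^2$. Collecting terms gives
$$\ddot b=2\left[\|\zeta\|^2+\sigma^2-\Big(\frac{2\langle w,\zeta\rangle+(1-a)\sigma}{1+a}\Big)^2\right]+\frac{(2\|\zeta\|^2-\|\xi\|^2)+a\,(3\|\xi\|^2-2\|\zeta\|^2)}{1+a}.$$
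The vector $(2w,1-a)/(1+a)$ has unit length, so the square bracket lies in $[0,3/2]$. The last fraction is a convex combination of two numbers in $[0,2]$. Thus $0\le\ddot b\le5$. ∎

**Lemma 4.** *(i) If $\|y-z\|\ge\omega^k$, then $b(y,t)\ge-R/3$ for all $t$.*

*(ii) The minimizer $x^*$ of $\psi=\frac12d_{\mathbb H}(o,\cdot)^2+Rb$ satisfies $|b(x^*)+R|\le R/3$ and $d_{\mathbb H}(o,x^*)\le3R$.*

*Proof.* (i) Here $\Gamma(y)\ge\omega^{2k}/2$. Therefore
$$b\ge\log(t+\Gamma/t)\ge\log(2\sqrt\Gamma)\ge-k\log5\ge-R/3.$$

(ii) By Lemma 3, $\psi$ is strongly convex, so $x^*$ exists. Stationarity gives $d_{\mathbb H}(o,x^*)=R\|\nabla b(x^*)\|\le3R$.

The point $(z,e^{-R})$ has $b=-R$ and lies within distance $R+1$ of $o$. So $\psi(x^*)\le-R^2/2+R+1/2<0$, and in particular $b(x^*)<0$. Since $b\ge\log t\ge-d_{\mathbb H}(o,\cdot)$, we also have $\psi(x^*)\ge\frac12b(x^*)^2+Rb(x^*)$. Together these give
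$$(b(x^*)+R)^2\le2R+1\le R^2/9,$$
because $R\ge20$. ∎

We hide each scale behind the previous ones with multiplicative gates. Related gates are used for nonconvex functions in [22]. Here they must be weak enough to preserve the strong convexity of the losses.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2/3]$ and $0$ on $[-1/3,\infty)$. Fix a bounded smooth $\phi$ with $\phi(x)=x$ on $[-2,2]$, $0\le\phi'\le1$ and $|\phi''|\le1/36$. For $0<\alpha\le1/2$ put
$$\Psi(\beta_0,\dots,\beta_J)=\sum_{i=0}^J\alpha^{2i}\phi(\beta_i)\prod_{l<i}\chi(\beta_l).$$

**Lemma 5.** *There is an absolute constant $\alpha$ such that, for all $J$ and at all points, $0\le\partial_i\Psi\le2\alpha^{2i}$ and the matrix $(\alpha^{-i-l}\partial_i\partial_l\Psi)_{i,l}$ has norm at most $1/27$.*

*Proof.* Let $C'$ denote constants depending only on $\chi$ and $\phi$. We have
$$\partial_i\Psi=\alpha^{2i}\big(\phi'(\beta_i)+\chi'(\beta_i)E_i\big)\prod_{l<i}\chi(\beta_l),\qquad E_i=\sum_{p>i}\alpha^{2(p-i)}\phi(\beta_p)\prod_{i<l<p}\chi(\beta_l).$$
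The term $E_i$ depends only on later coordinates, and $|E_i|\le C'\alpha^2$. Also $\phi'=1$ on the support of $\chi'$. This proves the first claim for small $\alpha$.

Differentiating again shows that the diagonal entries of the matrix are at most $1/36+C'\alpha^2$ in absolute value. The other entries are at most $C'\alpha^{|i-l|}$. The matrix is symmetric, so its norm is at most its largest absolute row sum. That sum is at most $1/36+C'\alpha$. ∎

**The instance.** Let $J=\lfloor T/k\rfloor$. Let $M$ be the product of $J+1$ copies of $\mathbb H$, where the metric of copy $i\in\{0,\dots,J\}$ is multiplied by $\alpha^{2i}$. Let $\theta_0=(o,\dots,o)$. Copy $i$ has its own quadratic $\Gamma_i$, with corresponding $b_i$, $\psi_i$ and $x_i^*$. Define
$$F_0=\tfrac12d_g(\theta_0,\cdot)^2,\qquad\Phi(x_0,\dots,x_J)=R^2\,\Psi\big(b_0(x_0)/R,\dots,b_J(x_J)/R\big).$$

A tangent vector $v=(v_i)$ has $\|v\|^2=\sum_i\alpha^{2i}\|v_i\|_{\mathbb H}^2$. Scaling a metric by a constant does not change its connection, so
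$$\nabla^2\Phi(v,v)=R\sum_i\partial_i\Psi\;\nabla^2b_i(v_i,v_i)+\sum_{i,l}\partial_i\partial_l\Psi\;db_i(v_i)\,db_l(v_l).$$
By Lemmas 3 and 5, the first term lies in $[0,10R\|v\|^2]$. The second is at most $\|v\|^2/3$ in absolute value. Hence
$$\nabla^2\Phi\succeq-\tfrac13\mathrm{id},\qquad\|\nabla^2\Phi\|\le11R\le\delta.$$
Since $M$ is a Hadamard manifold, $\nabla^2F_0\succeq\mathrm{id}$. So every loss in (8) is $\frac13$-strongly convex, and the hypotheses hold.

At $(x_0^*,\dots,x_J^*)$, Lemma 4(ii) gives $\partial_i\Psi=\alpha^{2i}$ for all $i$. There $dF=\sum_i\alpha^{2i}d\psi_i=0$, so this point is $\hat\theta$.

At $\theta_0$ we have $b_0\ge0$, so only the term $i=0$ of $\Psi$ contributes to the gradient. Thus $\|\nabla F(\theta_0)\|/\mu\le9R$. This gradient is nonzero because $\theta_0\ne\hat\theta$.

**The adversary.** Divide the $T+1$ points into consecutive blocks $0,\dots,J$ of length $k$. Fill the last block by repeating the output. During block $i$, construct $\Gamma_i$ by Lemma 2, applied to the $y$-coordinates of the points in copy $i$.

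By Lemma 4(i), every point of block $i$ has $b_i/R\ge-1/3$, where $\chi=\chi'=0$. The terms of $\Psi$ with index above $i$ therefore vanish at these points, together with their gradients. So the answers in block $i$ depend only on $\Gamma_0,\dots,\Gamma_{i-1}$, which are already fixed, and on the answers supplied by Lemma 2. They are consistent with the final $\Phi$.

The output lies in block $J$, so it has $b_J\ge-R/3$. On the other hand, $b_J(x_J^*)\le-2R/3$. Since $b_J$ is $3$-Lipschitz on $\mathbb H$,
$$d_g(\theta_T,\hat\theta)\ge\frac{\alpha^JR}9\ge\frac{\alpha^{T/k}}{81}\cdot\frac{\|\nabla F(\theta_0)\|}\mu.$$
Bernoulli's inequality gives $\alpha^{-1/k}\le1+1/(\alpha k)$, and $1/k\le330\mu/\delta$. This proves (5). ∎

**Remark.** Consider the product of the balls $\{d_{\mathbb H}(o,x_i)\le4R\}$. This compact convex set contains $\theta_0$ and $\hat\theta$. On it, $\nabla^2F_0\preceq(4R+1)\,\mathrm{id}$, so $F$ has condition number at most $\kappa=45R$ there. Also $d_g(\theta_0,\hat\theta)\le\|\nabla F(\theta_0)\|/\mu$. The proof therefore gives the bound $\Omega(\kappa\log(1/\varepsilon))$ for deterministic first-order minimization stated in Section 2.

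## Proof of Theorem 4

Let $K_s$ and $K_N$ be the averages of $\mathcal K$ over the active machine and over the whole sample. Let $\mathcal E$ be the event that, for both $j=s$ and $j=N$,
$$K_j\le2K,\qquad\|\nabla^2\mathcal L_j(\theta^*)-I^*\|\le\mu_-/4,\qquad\|\nabla\mathcal L_j(\theta^*)\|<\mu_-r_0/4.$$

For i.i.d. centered random vectors and $q\ge2$, the Marcinkiewicz–Zygmund inequality gives
$$\mathbb E\Big\|\frac1n\sum_{i=1}^nZ_i\Big\|^q\le C_q\,n^{-q/2}\,\mathbb E\|Z_1\|^q.$$
For symmetric $d\times d$ matrices, the same bound holds with an extra factor $(\log2d)^{q/2}$. This follows from symmetrization and the matrix Khintchine inequality; see [23]. Markov's inequality now gives $\mathbb P(\mathcal E^c)\le C_1n^{-q/2}$. We work on $\mathcal E$ from here on.

On $B_1=B(\theta^*,r_1)$, Condition 5 gives
$$\tfrac12\mu_-\,\mathrm{id}\preceq\nabla^2\mathcal L_s,\ \nabla^2F\preceq\tfrac32\mu_+\,\mathrm{id},\qquad\|\nabla^2f\|\le\mu_-. \tag{9}$$
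A minimizing geodesic between $\theta$ and $\theta'$ stays within distance $d_g(\theta^*,\theta)+d_g(\theta^*,\theta')$ of $\theta^*$. This keeps all minimizing geodesics used below inside $B_1$, so the ball need not be convex.

By (9), a minimizer of $F$ over $\bar B(\theta^*,r_0)$ lies within distance $4\|\nabla F(\theta^*)\|/\mu_-<r_0$ of $\theta^*$. It is therefore a critical point, and (9) makes it unique.

Put $r=d_g(\bar\theta,\hat\theta)<2r_0$. By Condition 5,
$$\|\nabla^2f(\theta)\|\le\Delta\qquad\text{if }\theta\in B_1\text{ and }d_g(\theta,\theta^*)\le d_g(\hat\theta,\theta^*)+4\kappa r. \tag{10}$$

**Part (a).** Put $\nu=\mu_-/2$. By (9), $\|X_0\|=\|\nabla F(\bar\theta)\|\le\frac32\mu_+r$. We show by induction that
$$\ell_k+\|X_k\|/\nu\le3\kappa r.$$
This holds for $k=0$. Suppose it holds for $k$. Since $\eta\le1/\nu$, the next segment stays within distance $3\kappa r$ of $\bar\theta$, and so within distance $\frac78r_1$ of $\theta^*$.

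In a parallel frame along this segment, $X_{k+1}=(\mathrm{id}-\eta\bar H)X_k$, where $\bar H$ is the average of $\nabla^2\mathcal L_s$ over the segment. By (9), $\|X_{k+1}\|\le(1-\eta\nu)\|X_k\|$. Hence $\ell_k+\|X_k\|/\nu$ does not increase, which completes the induction.

The path therefore has length at most $3\kappa r$. It ends at, or converges to, a point $\tilde\theta$, and $X_k$ reaches or tends to $0$. Inequality (10) holds along it, so Lemma 1 gives $\|\nabla F(\tilde\theta)\|\le3\kappa r\Delta$. Applying (9) along a minimizing geodesic from $\hat\theta$ to $\tilde\theta$ gives
$$d_g(\tilde\theta,\hat\theta)\le\frac{2}{\mu_-}\|\nabla F(\tilde\theta)\|\le\frac{6\kappa}{\mu_-}\Delta\,r.$$

**Part (b).** Let $v=\nabla f(\bar\theta)$. Integrating (9) and (10) from $\theta^*$ to $\bar\theta$ gives
$$\|v\|\le\tfrac32\mu_-r_0\qquad\text{and}\qquad\|v\|\le\|\nabla f(\theta^*)\|+\Delta r_0.$$
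The first bound gives $c_{\mathcal R}\|v\|\le\mu_-/4$, so $\nabla^2\tilde{\mathcal L}_s\succeq\frac14\mu_-\mathrm{id}$ on $B_1$. Since $\tilde{\mathcal L}_s(\tilde\theta)\le\tilde{\mathcal L}_s(\hat\theta)$,
$$d_g(\tilde\theta,\hat\theta)\le\frac8{\mu_-}\|\nabla\tilde{\mathcal L}_s(\hat\theta)\|.$$

The gradient of $\tilde{\mathcal L}_s-F$ vanishes at $\bar\theta$, because $D\mathcal R_{\bar\theta}(0)=\mathrm{id}$. Along a minimizing geodesic from $\bar\theta$ to $\hat\theta$, its Hessian has norm at most $\Delta+c_{\mathcal R}\|v\|$. As $\nabla F(\hat\theta)=0$,
$$\|\nabla\tilde{\mathcal L}_s(\hat\theta)\|\le\big(\tfrac76\Delta+c_{\mathcal R}\|\nabla f(\theta^*)\|\big)\,r.$$
The last two displays prove (b). ∎

## Proof of Proposition 5

**Upper bound.** Up to an additive constant, $\tilde{\mathcal L}_s=F+e$, where
$$e(\theta)=f(\theta)-f(\bar\theta)-\langle\nabla f(\bar\theta),\log_{\bar\theta}\theta\rangle,\qquad|e(\theta)|\le\tfrac\delta2d_g(\bar\theta,\theta)^2.$$
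Put $r=d_g(\bar\theta,\hat\theta)$ and $D=d_g(\tilde\theta,\hat\theta)$. Comparing the values at $\tilde\theta$ and $\hat\theta$ gives
$$\mu D^2\le\delta r^2+\delta(r+D)^2\le3\delta r^2+\tfrac\mu2D^2.$$
Hence $D^2\le6\delta r^2/\mu$.

**Lower bound.** We may take $\mu=1$. Put $a=\sqrt{\delta/2}$. Choose a smooth odd function $p$ with $p(y)=\tanh y$ for $|y|\le a$, $0\le p'\le\operatorname{sech}^2y$ and $|p|\le2a$. Give $\mathbb R^2$ the metric
$$dy^2+w(y)^2dx^2,\qquad w(y)=\exp\int_0^yp.$$
It is complete because $w\ge1$. Its curvature $-(p'+p^2)$ lies in $[-1,0]$.

In the coordinates $(x,y)$, let $\bar\theta=(0,0)$ and $\hat\theta=(1,0)$. Let $F=\frac12d_g(\cdot,\hat\theta)^2$. Use two machines with losses $F+ay$ and $F-ay$, the first being active. Then $\|\nabla^2(ay)\|=a|p|\le\delta$.

The coordinate $|y|$ is the distance to the geodesic $y=0$. So the strip $|y|\le a$ is convex, and it is isometric to a strip in the hyperbolic plane. Write $\varrho=d_g(\bar\theta,\theta)$. On the strip, the hyperbolic law of sines gives
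$$\tilde{\mathcal L}_s(\theta)=F(\theta)+a\Big(y-\frac{\varrho\sinh y}{\sinh\varrho}\Big).$$
Since $\varrho\ge|y|$, the fraction lies between $0$ and $y$. Hence $\tilde{\mathcal L}_s\ge-a|y|$ on the strip.

At the point $(1,-a/10)$ we have $\varrho\ge1$, so the fraction is at most $0.86|y|$ in absolute value. There
$$\tilde{\mathcal L}_s\le0.005a^2-0.014a^2=-0.009a^2.$$
Every minimizer, inside or outside the strip, therefore has $|y|\ge0.009a$. Its distance from $\hat\theta$ is at least $0.009\sqrt{\delta/2}\ge\sqrt\delta/200$. ∎
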